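# Unobserved Control Variables, Scores, and Identification of Multiple Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatments taken together often share a confounder that is not recorded. This paper studies a heterogeneous coefficients model in which the control variable is unobserved and the mean of every coefficient is an unknown function of it. The treatments form three groups that enter the outcome additively, are independent given the control, and are each complete for it. The true control is finite dimensional with an exponential moment, two of the groups provide unbiased estimators of its polynomials, and the treatment distribution varies smoothly with it. Average treatment effects are then identified if the conditional second moment matrix of the regressors, augmented by the score with respect to the control, is nonsingular with probability one. With a continuously distributed control, nondegenerate coefficients and a rank regularity condition, this is also necessary, and the identified linear combinations of effects are characterized exactly. No instrument, excluded proxy or null treatment is required. A counterexample shows that the unbiasedness condition cannot simply be dropped.

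**Keywords:** Multiple treatments; Heterogeneous coefficients; Unobserved confounding; Conditional nonsingularity; Score; Exponential family.

## 1. Introduction

Units often receive several treatments at once and respond to each in their own way. A regression on the treatments with random coefficients captures both features. Newey and Stouli (2022) determined when such a model identifies average effects if the coefficients are mean independent of the treatments given an observed control variable. Their necessary and sufficient condition is nonsingularity of the second moment matrix of the regressors given the control. It extends the overlap condition of Rosenbaum and Rubin (1983).

In applications the harder requirement is that the control be observed. Wang and Blei (2019) proposed that multiple treatments can stand in for it, since a shared confounder leaves a trace in their joint distribution. D'Amour (2019) and Ogburn, Shpitser and Tchetgen Tchetgen (2019) showed that this does not identify causal effects in general. Later positive results add auxiliary variables, assume that many treatments have no effect, or take the model to be parametric or the confounder to be categorical. The question addressed here is exactly when the treatments themselves suffice, if the confounder is continuous and modifies every effect in an unknown way.

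The answer is again a conditional nonsingularity condition. Suppose the treatments split into three groups that enter additively, are independent given the control, and are each complete for it. Suppose also that the true structure satisfies the unbiasedness and smoothness conditions of Section 2. Then average effects are identified if the Newey–Stouli matrix remains nonsingular after one more regressor is added for each coordinate of the control. The added regressors are the scores of the treatment distribution with respect to the control. For a continuously distributed control and nondegenerate coefficients the condition is also necessary, subject to a rank regularity condition.

Under these conditions identification fails only when some combination of the regressors attains the Cramér–Rao bound as an estimator of its own conditional mean. In a linear one-factor model, a single treatment with nonnormal noise identifies the effects of all treatments. In a Poisson factor model with pairwise nonproportional loadings, no average effect is identified, however many treatments there are. Further results cover discrete controls, additive response functions of unknown form, and, with conditionally independent coefficients, distributional and quantile effects.

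## 2. Modeling with an Unobserved Control

### 2.1 Modeling framework

Let $Y$ be an outcome and $D=(D_1,D_2,D_3)$ a vector of treatments divided into three groups. A group may contain dummy, count and continuous variables. The model is

$$
Y=p(D)^\top\beta,\qquad p(D)=\{1,r(D)^\top\}^\top,\qquad r(D)=\{p_1(D_1)^\top,p_2(D_2)^\top,p_3(D_3)^\top\}^\top, \tag{1}
$$

where the $p_t$ are known, $r(D)$ has $T$ components, and $\beta$ is random. The choice $r(D)=D$ gives the outcome equation of Newey and Stouli (2022) for treatments that are not mutually exclusive. Other choices allow nonlinearities and interactions within a group. Throughout, $p(D)$ has finite moments of all orders and $E\{p(D)p(D)^\top\}$ is nonsingular. For $b\in\mathbb R^{T+1}$, write $b_0$ for the intercept, $\underline b$ for the $T$ slopes, and $b_t$ for the slopes of group $t$.

Only $(Y,D)$ is observed.

**Assumption 1.** There is an unobserved random element $X$ such that:

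(a) $E(\beta\mid D,X)=E(\beta\mid X)\equiv q(X)$, and $E\|\beta\|^3<\infty$;

(b) $D_1,D_2,D_3$ are independent given $X$;

(c) for each $t$, if $E\{h(X)^2\}<\infty$ and $E\{h(X)\mid D_t\}=0$, then $h(X)=0$ with probability one.

Part (a) is the usual control variable restriction. Part (b) leaves dependence within groups unrestricted. Part (c) is completeness. It requires all confounding to be shared by the three groups, and rules out the uninformative choice $X=D$.

A *structure* is a distribution of $(\beta,D,X)$ satisfying Assumption 1. A parameter is *identified* if it has the same value in every structure that generates the true distribution of $(Y,D)$. Competing structures may have controls of any dimension, and any distributions of $X$ and of $D$ given $X$ that satisfy Assumption 1. The remaining assumptions concern only the true structure.

**Assumption 2.** $X$ takes values in $\mathbb R^k$, with $E\{\exp(\epsilon\|X\|)\}<\infty$ for some $\epsilon>0$. For $t=1,2$ and every polynomial $u$, there is a function $g_t^u(D_t)$ with finite moments of all orders such that $E\{g_t^u(D_t)\mid X\}=u(X)$.

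Neither $k$ nor the functions $g_t^u$ need be known. The assumption is preserved when a group is transformed one-to-one or enlarged by further treatments. Appendix A verifies it for linear factor models, Poisson factor models, and a class of nonlinear factor models.

### 2.2 The average structural function and the score

The objects of interest are the average structural function $\mu(d)=p(d)^\top E(\beta)$ and the vector of average treatment effects $\theta=E(\underline\beta)$. Identification of $\mu$ is equivalent to identification of $E(\beta)$. The control regression is $p(D)^\top q(X)$, but the regression that can be computed from the data is

$$
E(Y\mid D)=E\{p(D)^\top q(X)\mid D\}. \tag{2}
$$

What is lost in this averaging depends on how the distribution of $D$ moves with $X$.

**Assumption 3.** There is an open set $\mathcal X\subseteq\mathbb R^k$ with $\Pr(X\in\mathcal X)=1$ such that, for $x\in\mathcal X$, each $D_t$ has a conditional density $f_t(\cdot\mid x)$ with respect to a $\sigma$-finite measure $\nu_t$. The map $x\mapsto f_t^{1/2}(\cdot\mid x)$ is continuously differentiable in $L^2(\nu_t)$, with derivative $S_t(\cdot,x)f_t^{1/2}(\cdot\mid x)/2$. The function $E\{\|p_t(D_t)\|^2\mid X=x\}$ is finite and continuous. With $S=S_1+S_2+S_3$, the matrix $I(x)=E(SS^\top\mid X=x)$ is nonsingular.

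For smooth positive densities, $S(d,x)=\nabla_x\log f(d\mid x)$, where $f=f_1f_2f_3$. Thus $S$ is the gradient of the log generalized propensity score. Define

$$
M(x)=E\left\{\begin{pmatrix}p(D)\\ S(D,X)\end{pmatrix}\begin{pmatrix}p(D)\\ S(D,X)\end{pmatrix}^{\!\top}\;\middle|\;X=x\right\}.
$$

Its upper left block is the matrix that governs identification when $X$ is observed.

The next assumption is used for necessity.

**Assumption 4.** (a) $X$ has a positive, continuously differentiable density $\rho$ on $\mathcal X$. (b) For each compact $C\subset\mathcal X$ there are a ball in $\mathbb R^{T+1}$ and a constant $\delta>0$ such that, whenever $X\in C$, the distribution of $\beta$ given $(D,X)$ is at least $\delta$ times Lebesgue measure on that ball.

Part (b) holds if $\beta$ is independent of $D$ given $X$ and has a positive, jointly continuous conditional density.

Call $M$ *regular* if it is continuously differentiable and has locally constant rank on an open set of probability one. Under Assumption 4(a), any real analytic $M$ is regular.

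## 3. Identification Analysis

### 3.1 Main results

Theorem 1 is the main result. All proofs are in Appendix B.

**Theorem 1.** *Suppose that Assumptions 1–3 hold.*

*(i) If $M(X)$ is nonsingular with probability one, then $\mu$ and $E(\beta\mid D)$ are identified.*

*(ii) If in addition Assumption 4 holds and $M$ is regular, then $\mu$ is identified if, and only if, $M(X)$ is nonsingular with probability one.*

Identification of $E(\beta\mid D)$ also gives average effects on the treated.

Identification is possible because the treatments generate their own instruments. Let $G(D_1,D_2)$ have mean zero given $X$. By additivity, $E(GY\mid D_3,X)$ does not depend on $D_3$. So $D_3$ is a valid proxy for $X$ when the outcome is $GY$, even though it affects $Y$. Completeness then recovers

$$
E(GY\mid X)=E\{Gp(D)^\top\mid X\}\,q(X).
$$

For example, let $D_t=X+e_t$, with independent mean zero errors of variance $\sigma_t^2$. Two such functions are $D_2-D_1$ and $D_1(D_2-D_1)+\sigma_1^2$. The matrix of their conditional covariances with $(D_1,D_2)$ has determinant $\sigma_2^2E(e_1^3)$, so they are relevant when $e_1$ is skewed.

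The obstacle to identification comes from integration by parts. Under Assumptions 3 and 4(a), every continuously differentiable vector field $\xi$ with compact support in $\mathcal X$ satisfies

$$
E\left\{\xi(X)^\top S(D,X)+\frac{\operatorname{div}(\rho\xi)(X)}{\rho(X)}\;\middle|\;D\right\}=0. \tag{3}
$$

If $\xi^\top S$ is linear in $p(D)$, the expression in braces can be added to the control regression without changing (2). The substance of Theorem 1 is that this is the only kind of ambiguity, and that the rest of the distribution of $Y$ cannot resolve it.

The condition has a variance form, which also shows what remains identified when it fails. Let

$$
\Omega(x)=\operatorname{var}\{r(D)\mid X=x\}-\Gamma(x)I(x)^{-1}\Gamma(x)^\top,\qquad \Gamma(x)=E\{r(D)S^\top\mid X=x\}.
$$

The subtracted term is the Cramér–Rao bound for estimating $E\{r(D)\mid X=x\}$ when $x$ is treated as a parameter.

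**Theorem 2.** *Suppose that Assumptions 1–3 hold. Then $M(x)$ is nonsingular if, and only if, $\Omega(x)$ is. For $a\in\mathbb R^T$, the effect $a^\top\theta$ is identified if $a$ lies in the range of $\Omega(X)$ with probability one. If Assumption 4 holds and $M$ is regular, this range condition is also necessary.*

With an observed control, the conditional variance of the regressors must be positive definite. With an unobserved control, its excess over the Cramér–Rao bound must be. Attainment of that bound is classically associated with exponential families (Wijsman, 1973). For a scalar control this gives a criterion that does not require $M$ to be regular.

**Theorem 3.** *Suppose that Assumptions 1–4 hold with $k=1$, and that $E\{p(D)p(D)^\top\mid X=x\}$ is nonsingular for every $x\in\mathcal X$. Then $\mu$ fails to be identified if, and only if, there are functions $h$ and $\eta$ such that*

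$$
f(d\mid x)=h(d)\exp\{p(d)^\top\eta(x)\}\quad\text{for almost every }d, \tag{4}
$$

*for all $x$ in some nonempty open interval contained in $\mathcal X$.*

Appendix A applies these results to two standard models, under conditions stated there. In the linear factor model, the effect of a treatment is identified exactly when its loading lies in the span of the loadings of the treatments with nonnormal noise. In the Poisson factor model with pairwise nonproportional loadings, no nonzero linear combination of effects is identified.

A discrete control has no direction along which to integrate by parts. The condition of Newey and Stouli (2022) then applies unchanged.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and $X$ takes countably many values. Then $\mu$ is identified if, and only if, $E\{p(D)p(D)^\top\mid X\}$ is nonsingular with probability one. If $X$ takes finitely many values, Assumption 2 can be omitted.*

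It is natural to ask whether completeness can always take the place of Assumption 2. It cannot.

**Theorem 5.** *There is a structure satisfying Assumptions 1, 3 and 4, with a bounded scalar control, in which $M(X)$ is nonsingular with probability one and $\theta$ is not identified.*

### 3.2 Extensions

The description of the ambiguity does not need known functions $p_t$. Replace (1) and Assumption 1(a), in every structure, by

$$
E(Y\mid D,X)=\sum_{t=1}^3m_t(D_t,X),\qquad E|m_t(D_t,X)|^3<\infty, \tag{5}
$$

with the $m_t$ unknown.

**Theorem 6.** *Suppose that (5) and Assumptions 1(b), 1(c), 2 and 3 hold. In any observationally equivalent structure the control can be relabeled so that $(D,X)$ has its true distribution. The components $\tilde m_t$ of that structure then satisfy*

$$
\tilde m_t(D_t,X)-m_t(D_t,X)=c_t(X)+\xi(X)^\top S_t(D_t,X),\qquad t=1,2,3,
$$

*for some functions $c_t$ and one vector field $\xi$ common to the three groups.*

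*If the model also requires $m_1=q_0(X)+p_1(D_1)^\top q_1(X)$, and the conditional variance of $\{p_1(D_1)^\top,S_1^\top\}^\top$ given $X$ is nonsingular with probability one, then $E(Y\mid D,X)$ is identified up to this relabeling.*

A functional form for one group can therefore identify nonparametric responses to the other two. If $f$ is everywhere positive, integrating over $X$ gives the average structural function at almost every $d$.

Distributional effects require more than mean independence. Let $M_n$ be the matrix $M$ formed after raising each component of $p(D)$ to the power $n$.

**Theorem 7.** *Add to Assumption 1, for every structure, that $\beta$ has finite moments of all orders and that $D$ and the $T+1$ components of $\beta$ are mutually independent given $X$. Suppose that Assumptions 2 and 3 hold, and that the true distribution of each component of $\beta$ given $X$ is determined by its moments with probability one. If $M_n(X)$ is nonsingular with probability one for every $n\ge1$, then the joint distribution of $(\beta,D)$ is identified.*

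In particular, Theorem 7 identifies the distribution and quantiles of $p(d)^\top\beta$ for every $d$, in the population and among the treated.

## 4. Discussion

The closest earlier results concern particular cases on either side of Theorem 1. The linear Gaussian counterexample of D'Amour (2019) is an instance of (4). For linear models with constant coefficients, the identifying power of nonnormality goes back to Reiersøl (1950); see also Hoyer et al. (2008). Theorems 1–3 allow every coefficient to depend on the confounder nonparametrically. They show that, under the stated assumptions, the relevant exception is linearity of the score in the regressors, which the Poisson model shares with the normal one.

Miao et al. (2023) identify effects of multiple treatments through auxiliary variables or null treatments. Kong, Yang and Wang (2022) use a parametric model with a binary outcome. Saha, Bates and Shah (2026) treat three conditionally independent treatments and a categorical confounder. The finite case of Theorem 4 is close to their result and to the latent class analysis of Allman, Matias and Rhodes (2009), and is included for contrast with the continuous case.

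Several ingredients of the proofs have a history. Recovering a latent variable from conditionally independent measurements follows Kotlarski (1967) and Hu and Schennach (2008), although a direct proof is given here. Functions with mean zero given the latent variable are the basis of functional differencing (Bonhomme, 2012). The use of a complete proxy is as in Miao, Geng and Tchetgen Tchetgen (2018). Identity (3) is of the kind used by Diaconis and Ylvisaker (1979) and Stein (1981). The step that appears to be new is its converse, Lemma 3.

A factor model that fits the treatments well need not identify their effects. The construction behind necessity leaves the distribution of $(D,X)$ unchanged and uses neither completeness nor Assumption 2. It therefore also applies when all treatments are dummies that are independent given a continuous control, because the score is then linear in $D$. In that case, under Assumptions 1(a), 3 and 4 with $r(D)=D$, even knowledge of the distribution of $(D,X)$ does not identify $\theta$.

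The positive results rely on additivity and conditional independence across groups, and they exclude confounders specific to one or two groups. They concern identification only. Estimation would involve inverting conditional expectation operators and is not studied here.

## Appendix A. Factor models for the treatments

A group that has the unbiased estimators of Assumption 2 is complete. Indeed, $E\{h(X)\mid D_t\}=0$ gives $E(hu)=E(hg_t^u)=0$ for every polynomial $u$, and Lemma 1 below gives $h=0$.

In the first two examples, $r(D)=D$ and the scalar treatments $D(1),\dots,D(T)$ are independent given $X$. Each has a loading $\lambda_j\in\mathbb R^k$, and the loadings within each group span $\mathbb R^k$. The control has an exponential moment, and Assumptions 1(a) and 4 hold.

**Linear factor model.** Let $D(j)=\lambda_j^\top X+e_j$. The errors are independent of each other and of $X$. They have mean zero, variances $\sigma_j^2$, moments of all orders, and absolutely continuous densities $\phi_j$ with finite Fisher information.

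In each group, some linear function of the treatments equals $X+e$ with $e$ independent of $X$. The map $g\mapsto E\{g(\cdot+e)\}$ preserves the highest degree terms of a polynomial, so it is a bijection on polynomials. This gives Assumptions 1(c) and 2. Assumption 3 holds with $S=\sum_j\lambda_js_j(e_j)$, where $s_j=-\phi_j'/\phi_j$. The entries of $M$ are polynomials, so $M$ is regular.

By independence, $v\in\ker\Omega(x)$ exactly when there is a $\xi$ with $v_je_j=(\lambda_j^\top\xi)s_j(e_j)$ for all $j$. The function $s_j$ is linear only for normal errors. Let $\mathcal L$ be the span of the loadings with nonnormal errors. Then

$$
\ker\Omega(x)=\{(\lambda_j^\top\xi/\sigma_j^2)_{j\le T}:\ \xi\perp\mathcal L\}.
$$

By Theorem 2, $\theta_j$ is identified if, and only if, $\lambda_j\in\mathcal L$.

If $\mathcal L=\mathbb R^k$, these relations force $\xi=0$. Identification therefore persists when further treatments, such as dummies, are added to a group. They need only be conditionally independent of the original treatments, preserve Assumption 3, and have a nonsingular conditional variance.

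For $n\ge2$, an identity $s_j(e)=\alpha(m+e)^n+\gamma$ can hold for at most one value of $m$. Since $X$ has a density, $M_n(X)$ is nonsingular with probability one. In this model the rank conditions of Theorem 7 thus reduce to $\mathcal L=\mathbb R^k$.

**Poisson factor model.** Let $\mathcal X=(0,\infty)^k$ and let $D(j)$ be Poisson with mean $\lambda_j^\top X$, where $\lambda_j$ is nonnegative and nonzero. Products of falling factorials are unbiased for monomials in the $\lambda_j^\top X$, which gives Assumptions 1(c) and 2. Assumption 3 holds with

$$
S=\sum_j\lambda_j\{D(j)-\lambda_j^\top x\}/(\lambda_j^\top x),
$$

and $M$ is rational, hence regular. The kernel of $\Omega(x)$ consists of all vectors $(\lambda_j^\top\xi/\lambda_j^\top x)_{j\le T}$. So $a^\top\theta$ is identified exactly when $\sum_ja_j\lambda_j/(\lambda_j^\top x)$ vanishes identically. If no two loadings are proportional, the terms have poles on distinct hyperplanes, and this forces $a=0$.

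**Nonlinear factor model.** Let $X$ be bounded and $D_t=\lambda_t(X)+e_t$, where $\lambda_t$ is a smooth diffeomorphism of $\mathbb R^k$. Let $e_t$ be independent of $X$, with characteristic function bounded below in modulus by a multiple of $(1+\|z\|)^{-a}$ for some $a$. Given $u$, choose a smooth compactly supported $v$ with $v\circ\lambda_t=u$ on the support of $X$. Dividing the Fourier transform of $v$ by the characteristic function and inverting gives a bounded $g_t^u$. Thus Assumptions 1(c) and 2 hold.

## Appendix B. Proofs

### Preliminary results

Equalities between random variables hold with probability one. For bounded $h$, write $\bar h(x)=E\{h(D)\mid X=x\}$. Choose $g_t^u$ first for monomials, with $g_t^1=1$, and extend linearly in $u$.

Under Assumption 3, $f^{1/2}$ is continuously differentiable in $L^2$ with derivative $Sf^{1/2}/2$. Hence $\bar h$ is continuously differentiable on $\mathcal X$, with

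$$
\nabla\bar h(x)=E(hS\mid X=x). \tag{6}
$$

When $h$ depends only on $D_t$, the same holds with $S_t$ in place of $S$. Taking $h=1$ shows that the scores have conditional mean zero. The map $x\mapsto p_tf_t^{1/2}(\cdot\mid x)$ has continuous norm and, by truncation of $p_t$, is weakly continuous. It is therefore continuous in $L^2$, and so $M$ is continuous.

**Lemma 1.** *Suppose that $E\{\exp(\epsilon\|X\|)\}<\infty$ and that $a(X)$ and $\xi(X)$ are square integrable. If $E(au+\xi^\top\nabla u)=0$ for every polynomial $u$, then the same holds for every $u\in C_c^1(\mathbb R^k)$.*

*Proof.* By the Cauchy–Schwarz inequality, $(|a|+\|\xi\|)\exp(\epsilon\|X\|/2)$ is integrable. So

$$
\Phi(z)=E\{(a+iz^\top\xi)\exp(iz^\top X)\}
$$

is holomorphic on $\{z\in\mathbb C^k:\|\operatorname{Im}z\|<\epsilon/2\}$. Its Taylor term of degree $n$ at zero is $E(au+\xi^\top\nabla u)$ with $u(x)=(iz^\top x)^n/n!$, which is zero. Hence $\Phi=0$. Fourier inversion gives the claim for $u\in C_c^\infty$, and mollification extends it to $C_c^1$. ∎

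**Lemma 2.** *Suppose that $(D,X)$ satisfies Assumptions 1(b) and 2. Let $(D,\tilde X)$ satisfy Assumptions 1(b) and 1(c), with the same distribution of $D$. Then some function $X^*$ of $\tilde X$ generates the same $\sigma$-field as $\tilde X$, up to null sets, and $(D,X^*)$ is distributed as $(D,X)$.*

*Proof.* Write $\tilde E$ for expectation in the second model, and put $A_tu=\tilde E(g_t^u\mid\tilde X)$ for $t=1,2$. These variables have moments of all orders.

For polynomials $u,v$, let $G=g_1^ug_2^v-g_1^{uv}$. Then $E(G\mid X,D_3)=0$, so $E(G\mid D_3)=0$. This is a property of the distribution of $D$, so it holds in the second model too. There,

$$
\tilde E(G\mid\tilde X,D_3)=(A_1u)(A_2v)-A_1(uv),
$$

and completeness of $D_3$ makes this zero. Taking $u=1$ gives $A_1=A_2$. So $A_1$ is linear and multiplicative, with $A_11=1$. Therefore

$$
A_1u=A_2u=u(X^*),\qquad X^*=(A_1x_1,\dots,A_1x_k)^\top .
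$$

Fix $t\in\{1,2,3\}$ and choose $s\in\{1,2\}$ with $s\ne t$. For bounded $h(D_t)\ge0$,

$$
\tilde E\{u(X^*)h\}=E(g_s^uh)=E\{u(X)h\}.
$$

A finite measure with an exponential moment is determined by its moments. Hence $(D_t,X^*)$ is distributed as $(D_t,X)$, for each $t$.

For bounded $h(D_t)$ and $t'\ne t$, it follows that

$$
\tilde E\{\tilde E(h\mid\tilde X)-\bar h(X^*)\mid D_{t'}\}=E(h\mid D_{t'})-E\{\bar h(X)\mid D_{t'}\}=0.
$$

Completeness gives $\tilde E(h\mid\tilde X)=\bar h(X^*)$. By conditional independence this extends to all bounded $h(D)$, so $(D,X^*)$ is distributed as $(D,X)$.

Finally, for bounded $\psi(\tilde X)$, the variable $\psi-\tilde E(\psi\mid X^*)$ is orthogonal to every $\bar h(X^*)$, and hence to every bounded $h(D)$. By completeness it is zero. ∎

**Lemma 3.** *Suppose that Assumptions 1(b), 1(c) and 2 hold. Let $c(X)$ and $R_t=R_t(D_t,X)$ have finite moments of some order greater than two, with*

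$$
E(R_t\mid X)=0\quad(t=1,2,3),\qquad E(c+R_1+R_2+R_3\mid D)=0.
$$

*Then there is a square integrable $\xi(X)\in\mathbb R^k$ such that:*

*(i) $E(cu+\xi^\top\nabla u)=0$ for every $u\in C_c^1(\mathbb R^k)$;*

*(ii) under Assumption 3, $R_t=\xi^\top S_t$ for each $t$;*

*(iii) if $X$ takes countably many values, $c=R_1=R_2=R_3=0$.*

*Proof.* Let $R=c+R_1+R_2+R_3$. For $t=1,2$ and polynomial $u$, define $L_tu=E(R_tg_t^u\mid X)$. Then $L_t$ is linear and $L_t1=0$. By Hölder's inequality, $L_tu$ times any polynomial in $X$ is square integrable.

For polynomials $u,v$ and bounded $h(D_3)$, conditional independence gives

$$
0=E(Rg_1^ug_2^vh)=E\{(cuv+vL_1u+uL_2v)\bar h+uv\,E(R_3h\mid X)\}.
$$

Subtract the same identity for the pair $(uv,1)$. The terms in $c$ and $R_3$ cancel, leaving

$$
E[\{vL_1u+uL_2v-L_1(uv)\}\,h(D_3)]=0.
$$

By completeness of $D_3$,

$$
L_1(uv)=vL_1u+uL_2v.
$$

Taking $u=1$ gives $L_1=L_2$, so $L_1$ obeys the product rule. Put $\xi_j=L_1x_j$. Induction on the degree of a monomial yields

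$$
L_1u=L_2u=\xi^\top\nabla u\quad\text{for every polynomial }u.
$$

Now fix any $t\in\{1,2,3\}$ and a bounded $h(D_t)$, and choose $s\in\{1,2\}$ with $s\neq t$. The equation $E(Rg_s^uh)=0$ reads

$$
E\{(cu+\xi^\top\nabla u)\bar h+u\,E(R_th\mid X)\}=0. \tag{7}
$$

By Lemma 1, (7) holds for all $u\in C_c^1(\mathbb R^k)$. Taking $h=1$ proves (i).

For (ii), let $u\in C_c^1(\mathcal X)$. Apply (i) to $u\bar h$ and subtract the result from (7). This gives

$$
E[u\{E(R_th\mid X)-\xi^\top\nabla\bar h\}]=0.
$$

Since $u$ is arbitrary, (6) implies $E\{(R_t-\xi^\top S_t)h\mid X\}=0$. Letting $h$ range over the indicators of a countable generating $\pi$-system proves (ii).

For (iii), let $x_0$ be an atom. Apply (i) to $u(x)=\delta\psi\{(x-x_0)/\delta\}$ with $\psi\in C_c^1$. As $\delta\to0$, dominated convergence gives $\xi(x_0)^\top\nabla\psi(0)=0$. Hence $\xi=0$. Then (i) gives $c=0$, and (7) gives $R_t=0$. ∎

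**Lemma 4.** *Suppose that Assumption 1(a) holds.*

*(i) Let $b(X)$ be bounded, with $E\{p(D)^\top b(X)\mid D\}=0$. Suppose that the lower bound in Assumption 4(b) holds, with a single ball and constant, whenever $b(X)\ne0$. For all small $\varepsilon$, the distribution of $\beta$ given $(D,X)$ can be changed so that its mean is $q(X)+\varepsilon b(X)$, Assumption 1(a) still holds, and the distributions of $(Y,D)$ and $(D,X)$ are unchanged.*

*(ii) Suppose that Assumptions 3 and 4 hold. Let $b$ be continuous and $\xi$ continuously differentiable, both with compact support in $\mathcal X$, and let $p(D)^\top b(X)=\xi(X)^\top S$. Then for all small $\varepsilon$ a change of the same kind gives average treatment effects $\theta+\varepsilon E\{\underline b(X)\}$.*

*Proof.* (i) Let $\chi$ be a smooth probability density supported in the ball. Add to the conditional distribution of $\beta$ the signed measure with density

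$$
v\mapsto-\varepsilon\,b(X)^\top\nabla\chi(v).
$$

It has total mass zero, first moment $\varepsilon b(X)$, and bounded support. For small $\varepsilon$ the sum is nonnegative.

For bounded smooth $\psi$ with bounded derivative, integration by parts shows that $E\{\psi(Y)\mid D,X\}$ changes by

$$
\varepsilon\,p(D)^\top b(X)\int\psi'\{p(D)^\top v\}\chi(v)\,dv.
$$

The integral does not involve $X$, so this change has mean zero given $D$. The distribution of $Y$ given $D$ is therefore unchanged.

(ii) For bounded $h(D)$, (6) gives

$$
E[\{\xi^\top S+\operatorname{div}(\rho\xi)/\rho\}h]=\int\operatorname{div}(\rho\,\xi\,\bar h)\,dx=0,
$$

which is (3). Add $\operatorname{div}(\rho\xi)/\rho$ to the intercept of $b$ and apply (i). ∎

The added measure does not depend on $D$. So if $\beta$ is independent of $D$ given $X$, it remains so.

### Proof of Theorems 1 and 2

The conditional second moment matrix of $(1,S^\top)^\top$ is nonsingular, and its Schur complement in $M(x)$ is $\Omega(x)$. So $M(x)$ and $\Omega(x)$ are nonsingular together. Moreover, $\ker\Omega(x)$ consists of the slopes $\underline b$ of those $b$ for which $p(D)^\top b=\xi^\top S$, given $X=x$, for some $\xi$. That relation says that $(b,-\xi)\in\ker M(x)$.

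*Sufficiency.* Consider an observationally equivalent structure. By Lemma 2, it can be taken to have the true distribution of $(D,X)$. Let $\tilde q$ be its conditional mean coefficient, and let $b=\tilde q-q$. By (2), $E\{p(D)^\top b(X)\mid D\}=0$. Write $p^\top b=c+R_1+R_2+R_3$, where

$$
c=E\{p(D)\mid X\}^\top b(X),\qquad R_t=[p_t(D_t)-E\{p_t(D_t)\mid X\}]^\top b_t(X). \tag{8}
$$

These have finite moments of order $5/2$ by Hölder's inequality. Lemma 3(ii), summed over $t$, gives

$$
[r(D)-E\{r(D)\mid X\}]^\top\underline b(X)=\xi(X)^\top S. \tag{9}
$$

Hence $\underline b(X)\in\ker\Omega(X)$. If $a$ lies in the range of the symmetric matrix $\Omega(X)$, then $a^\top\underline b(X)=0$, and $a^\top\theta$ is identified.

If $M(X)$ is nonsingular with probability one, then $\underline b=0$. It follows that $E\{b_0(X)\mid D\}=0$, so $b_0=0$ by completeness. Thus $\tilde q=q$, which identifies $E(\beta\mid D)=E\{q(X)\mid D\}$ and $\mu$.

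*Necessity.* Suppose that $a$ lies outside the range of $\Omega(X)$ with positive probability. By regularity, this occurs at a point $x_0$ near which $M$ is continuously differentiable with constant rank. Choose $(b^\circ,-\xi^\circ)\in\ker M(x_0)$ with $a^\top\underline b^\circ>0$. The orthogonal projection $\Pi(x)$ onto $\ker M(x)$ is continuously differentiable near $x_0$. Define

$$
\begin{pmatrix}b(x)\\-\xi(x)\end{pmatrix}=\zeta(x)\,\Pi(x)\begin{pmatrix}b^\circ\\-\xi^\circ\end{pmatrix},
$$

where $\zeta\ge0$ is smooth, positive at $x_0$, and supported near $x_0$. If the support is small enough, $a^\top E\{\underline b(X)\}>0$. By Lemma 4(ii), $a^\top\theta$ is not identified.

If $M(X)$ is singular with positive probability, this argument applies to some coordinate vector $a$. Then $E(\beta)$, and hence $\mu$, is not identified. ∎

### Proof of Theorem 3

Let

$$
\gamma(x)=E(pp^\top\mid X=x)^{-1}E(pS\mid X=x),
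$$

which is continuous. The matrix $M(x)$ is singular exactly when $S=p^\top\gamma(x)$ given $X=x$.

Suppose that $\mu$ is not identified. Then some $b\ne0$ satisfies (9) and $E(p^\top b\mid D)=0$. If $\xi=0$, conditional nonsingularity gives $\underline b=0$ and completeness gives $b_0=0$. So $\xi\neq0$ with positive probability.

By Lemma 3(i), $\rho\xi$ has the integrable weak derivative $\rho c$. It therefore has a continuous version, which is nonzero on an open interval $U\subseteq\mathcal X$. By (9), $M$ is singular almost everywhere on $U$, and by continuity it is singular everywhere on $U$.

Fix $x_0\in U$ and let $\eta(x)=\int_{x_0}^x\gamma$. On each set $\{d:\|p(d)\|\le n\}$, the function

$$
f^{1/2}(\cdot\mid x)\exp\{-p^\top\eta(x)/2\}
$$

has zero $L^2$ derivative for $x\in U$. This gives (4) with $h=f(\cdot\mid x_0)$.

Conversely, suppose that (4) holds on an interval $U$, and let $x\in U$. By Assumption 3, $\delta^{-1}\log\{f(D\mid x+\delta)/f(D\mid x)\}$ converges to $S$ in probability under $f(\cdot\mid x)$ as $\delta\to0$. These variables lie in the finite dimensional span of $p(D)$, so their limit does too. Hence $S=p^\top\gamma(x)$ on $U$.

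Since $S$ has mean zero and positive variance, $\underline\gamma(x)\ne0$. Take a smooth nonzero $\xi\ge0$ with small support in $U$, and put $b=\xi\gamma$. Then $E\{\underline b(X)\}\ne0$, and Lemma 4(ii) shows that $\mu$ is not identified. ∎

### Proof of Theorem 4

For an observationally equivalent structure, define $b$, $c$ and $R_t$ as in (8). Lemma 3(iii) gives $p(D)^\top b(X)=0$, so conditional nonsingularity gives $b=0$.

Conversely, let $v\ne0$ be a null vector of $E(pp^\top\mid X=x_0)$ at an atom $x_0$. Replacing $\beta$ by $\beta+v\,1(X=x_0)$ leaves $Y$ unchanged and changes $E(\beta)$.

If $X$ has $K$ values, label them $1,\dots,K$. The functions $\bar g$ with $g(D_t)$ bounded form a subspace of $\mathbb R^K$. By completeness its orthogonal complement is zero. Every function of $X$ therefore has a bounded unbiased estimator, and Assumption 2 holds. ∎

### Proof of Theorem 5

Each group will consist of a dummy $A_t$ and a count $N_t$, with $p_t(D_t)=A_t$. The aim is to make every group complete while keeping

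$$
E(A_1+A_2+A_3-X\mid D)=0. \tag{10}
$$

*A weight function.* For $s=0,1,2,3$, the functions $(x-s)e^{sx}$ integrate to zero against the standard normal density, and they are linearly independent on $[0,1]$. Truncate that density to $[-L,L]$ with $L$ large, and add a small smooth correction supported in $[0,1]$. This gives a positive smooth $w$ on $[-L,L]$ against which all four functions integrate to zero. Integrals below are over $[-L,L]$.

*An induction.* We build finite dimensional spaces $U_{t,a}$ of real exponential polynomials, for $t=1,2,3$ and $a=0,1$, with two properties.

(P1) $\int(x-a_1-a_2-a_3)u_1u_2u_3w\,dx=0$ whenever $u_t\in U_{t,a_t}$.

(P2) For each pair $t\ne t'$, let $W_s$ be the span of the products $uu'$ with $u\in U_{t,a}$, $u'\in U_{t',a'}$ and $a+a'=s$. The six spaces $W_s$ and $xW_s$, $s=0,1,2$, are linearly independent.

Both hold initially for $U_{t,a}=\mathbb Re^{ax}$.

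To enlarge group 1, take any polynomial $\psi$. Choose $\omega_1,\omega_2$ rationally independent modulo the rational span of the exponents used so far. Put $\phi=\psi+\delta e^{\omega_1x}$, with $\delta\ne0$ as small as desired. Let $\chi$ be $e^{\omega_2x}$ plus a polynomial, chosen so that

$$
\int(x-s)\chi yw\,dx=0,\qquad\int(x-1-s)(\phi-\chi)yw\,dx=0
$$

for all $s$ and all $y$ in the space $W_s$ of the pair $(2,3)$. Such a polynomial exists because polynomials are dense and, by (P2), the six spaces $(x-s)W_s$ and $(x-1-s)W_s$ are linearly independent. Add $\chi$ to $U_{1,0}$ and $\phi-\chi$ to $U_{1,1}$. Then (P1) is preserved.

Property (P2) is unchanged for the pair $(2,3)$. For the pair $(1,2)$, an element of the new $W_s$ has the form

$$
y_s+\chi\alpha_s+(\phi-\chi)\gamma_s,
$$

with $y_s$ in the old $W_s$, $\alpha_s\in U_{2,s}$ and $\gamma_s\in U_{2,s-1}$. Spaces with an index outside $\{0,1\}$ are zero. Since $1\in U_{1,0}$, the old (P2) makes $U_{2,0}$, $U_{2,1}$, $xU_{2,0}$ and $xU_{2,1}$ linearly independent. In a linear relation among the six new spaces, the terms containing $e^{\omega_1x}$ therefore force all the $\gamma$ terms to vanish. The terms containing $e^{\omega_2x}$ then force all the $\alpha$ terms to vanish, and the old (P2) disposes of the rest. The pair $(1,3)$ is treated in the same way.

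Repeat this step for each group in turn, with $\psi$ running through a dense sequence of polynomials and $\sup|\phi-\psi|\to0$. Take unions. Then (P1) holds and $U_{t,0}+U_{t,1}$ is dense in $C[-L,L]$ for each $t$.

*The structure.* Each $U_{t,a}$ is spanned by functions $u_{t,a,n}=e^{ax}+v_{t,a,n}$, $n\ge0$, where $v_{t,a,0}=0$ and each $v_{t,a,n}$ and its first two derivatives are bounded by $e^{-L}/2$. On $\mathcal X=(-L,L)$ define

$$
f_t(a,n\mid x)=2^{-n}u_{t,a,n}(x)/Z_t(x),\qquad\rho\propto wZ_1Z_2Z_3,
$$

where $Z_t$ normalizes $f_t$. Let the groups be independent given $X$. Let $\beta$ be standard normal and independent of $(D,X)$.

Density of $U_{t,0}+U_{t,1}$ gives completeness, and (P1) gives (10). The uniform bounds give the smoothness in Assumptions 3 and 4. The information is positive because $S_t(1,0,x)-S_t(0,0,x)=1$.

The vector $(1,A_1,A_2,A_3)$ is conditionally nonsingular. So $M(x)$ can be singular only if $S_1(0,n,x)$ does not depend on $n$, that is, only if $u_{1,0,n}'(x)=0$ for all $n$. Some $u_{1,0,n}$ is entire and nonconstant, so this happens at finitely many points at most.

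Lemma 4(i), applied with $b(x)=(-x,1,1,1)^\top$, shows that $\theta$ is not identified. ∎

### Proof of Theorem 6

Lemma 2 gives the relabeling. Put

$$
c_t=E(\tilde m_t-m_t\mid X),\qquad R_t=\tilde m_t-m_t-c_t,\qquad c=c_1+c_2+c_3.
$$

Both structures have the same $E(Y\mid D)$, so Lemma 3(ii) gives the first claim.

Under the additional restriction, $R_1=\xi^\top S_1$ is a conditional linear relation between the centered $p_1(D_1)$ and $S_1$. Nonsingularity forces $\xi=0$. Every $R_t$ is then zero, and $c=0$ by completeness. ∎

### Proof of Theorem 7

By Lemma 2, an observationally equivalent structure can be taken to have the true distribution of $(D,X)$. Let $\kappa_n(X)$ and $\tilde\kappa_n(X)$ be the vectors of $n$th conditional cumulants of the components of $\beta$ in the two structures. They have moments of all orders. Let $p^{(n)}$ be the componentwise $n$th power of $p$.

By conditional independence, the $n$th cumulant of $Y$ given $(D,X)$ is $p^{(n)}(D)^\top\kappa_n(X)$. The $n$th conditional moment equals this cumulant plus a fixed polynomial in the lower ones. If $\tilde\kappa_j=\kappa_j$ for $j<n$, equality of $E(Y^n\mid D)$ in the two structures gives

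$$
E[p^{(n)}(D)^\top\{\tilde\kappa_n(X)-\kappa_n(X)\}\mid D]=0.
$$

Lemma 3(ii) yields (9) with $p^{(n)}$ in place of $p$. Nonsingularity of $M_n(X)$ and completeness then give $\tilde\kappa_n=\kappa_n$.

By induction all cumulants agree. Moment determinacy and conditional independence identify the distribution of $\beta$ given $(D,X)$, and hence that of $(\beta,D)$. ∎
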